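\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{stmaryrd}
\usepackage{booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cip}{\mathrm{ip}^\times}
\newcommand{\Hx}{\mathrm{H}_2^\times}
\newcommand{\Hq}{\mathrm{H}_2}
\newcommand{\dcs}{\mathrm{D}_{\mathrm{CS}}}
\newcommand{\risk}{\mathcal{R}_{\mathrm{EAA}}}
\newcommand{\ropt}{\mathcal{R}^*}
\newcommand{\err}{\mathrm{err}}
\newcommand{\kde}[1]{\llbracket #1 \rrbracket}

\begin{document}

\title{On optimal risk bounds for\\ Multithreshold Entropy Linear Classifier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Multithreshold Entropy Linear Classifier (MELC) selects the projection that maximizes the Cauchy-Schwarz Divergence $\dcs$ between two classes. Czarnecki proved that the Bayes risk $R$ of two densities on the unit interval satisfies $-\ln R\ge\frac12\Hx$, where $\Hx$ is R\'enyi's quadratic cross entropy. We replace this by a strictly stronger bound, optimal for every value of the three entropies that MELC computes. We also remove the support assumption, finding the best constant for every density. For log-concave densities we prove $\frac14\dcs\le-\ln R\le\dcs+\ln2$, with optimal constants. It follows that on log-concave classes in any dimension the limiting error of MELC is at most $(2\ropt)^{1/4}$, where $\ropt$ is the risk of the best multithreshold linear classifier. A similar bound holds for mixtures. The exponent $\frac14$ is optimal already for two Gaussians in the plane, so MELC is not consistent.
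\end{abstract}

\section{Introduction}

Classifiers are seldom trained on the 0/1 loss itself. One optimizes a tractable surrogate and then has to answer two questions. How large can the error be for a given value of the surrogate? How far is the optimizer of the surrogate from the best model? For additive losses, such as the hinge loss, both questions have a well developed theory~\cite{bartlett,steinwart}.

Multithreshold Entropy Linear Classifier, due to Czarnecki and Tabor~\cite{melc}, falls outside that theory. Its objective depends on the projected class densities $f,g$ through $\int f^2$, $\int g^2$ and $\int fg$, while the smallest error achievable on the projection is $R=\int\min\{f,g\}$. The main theorem of Czarnecki~\cite{source} states that for densities supported in a unit interval
\begin{equation}\label{eq:old}
-\ln R\ \ge\ \tfrac12\Hx(f,g),\qquad\text{that is,}\qquad R^2\le\int fg .
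\end{equation}
Czarnecki, Jozefowicz and Tabor~\cite{melm} extended it to the unit cube. Inequality~\eqref{eq:old} uses only one of the three terms of the objective. It does not apply to Gaussian classes, and applies to Gaussian kernel estimators only approximately. It also does not compare the selected projection with the best one. Consistency is shown in~\cite{source} for separable and for radial normal classes, and is suspected there to fail in general.

To our knowledge \eqref{eq:old} has remained the best upper bound on $R$ in terms of these quantities. The bounds of Bhattacharyya and Chernoff type~\cite{nielsen} and those of Berisha et al.~\cite{berisha} involve other functionals, which MELC does not optimize. Yin et al.~\cite{yin} bound the total variation distance $1-R$ by $\sqrt{\dcs}$ under additional conditions on the densities. This is a lower bound on $R$, and it is void once $\dcs\ge1$.

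In this paper we address both questions. We first find the best constant in~\eqref{eq:old} for each density $f$, with no assumption on the supports (Theorem~\ref{th:length}). Under the hypotheses of~\eqref{eq:old} we then determine the exact supremum of $R$ given all three integrals (Theorem~\ref{th:exact}). Next we prove a sharp two-sided comparison of $R$ with the full objective for log-concave densities (Theorem~\ref{th:dcs}). From it we derive a guarantee for the classifier trained on samples, valid for all finite mixtures of log-concave distributions (Theorem~\ref{th:cons}). We end with examples which show that the exponent in this guarantee is optimal and that neither version of MELC is consistent.

\section{Multithreshold Entropy Linear Classifier}

Throughout, $f$ and $g$ denote probability densities on $\R$ unless stated otherwise, and we abbreviate
$$
A=\int f^2,\quad B=\int g^2,\quad C=\int fg,\quad \rho=\frac{C}{\sqrt{AB}},\quad R=\int\min\{f,g\}.
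$$
The model is built from the following quantities~\cite{principe}:
\begin{itemize}
\item the cross information potential $\cip(f,g)=C$,
\item R\'enyi's quadratic cross entropy $\Hx(f,g)=-\ln C$,
\item R\'enyi's quadratic entropies $\Hq(f)=-\ln A$ and $\Hq(g)=-\ln B$,
\item the Cauchy-Schwarz Divergence
$$\dcs(f,g)=2\Hx(f,g)-\Hq(f)-\Hq(g)=-2\ln\rho .$$
\end{itemize}

Let $f_-,f_+$ be the class densities on $\R^d$, and let $v^Tf_\pm$ be the densities of their projections on a unit vector $v$. Let $X_\pm$ consist of the first $n_\pm$ terms of an i.i.d.\ sequence drawn from $f_\pm$, and put $n=\min\{n_-,n_+\}$. With $\varphi_\sigma$ the density of $\mathcal N(0,\sigma^2)$, the kernel estimators with Silverman's bandwidth~\cite{silverman} are
$$
\kde{v^TX_\pm}(t)=\frac1{n_\pm}\sum_{x\in X_\pm}\varphi_{\sigma_\pm}(t-v^Tx),\qquad
\sigma_\pm=\Big(\frac4{3n_\pm}\Big)^{1/5}\mathrm{std}(v^TX_\pm).
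$$
MELC takes a unit vector $v_n$ maximizing $\dcs(\kde{v^TX_-},\kde{v^TX_+})$. Non-regularized MELC maximizes $\Hx$ instead. We always mean a global maximizer. The resulting classifier $cl_n$ outputs $+1$ at $x$ if $\kde{v_n^TX_+}\ge\kde{v_n^TX_-}$ at the point $v_n^Tx$, and $-1$ otherwise.

We measure a classifier by the sum of its two class-wise error probabilities,
$$
\err(cl)=\int_{\{cl=+1\}}f_-+\int_{\{cl=-1\}}f_+ .
$$
This is twice the balanced error, so the value $1$ is chance level. As in~\cite{source}, the infimum of $\err$ over multithreshold classifiers with direction $v$, and over all directions, is respectively
$$
\risk(v)=\int\min\{v^Tf_-,v^Tf_+\},\qquad \ropt=\inf_{\|v\|=1}\risk(v).
$$

\begin{definition}[Consistency]
A method is consistent on a family of pairs $(f_-,f_+)$ if $\err(cl_n)\to\ropt$ in probability for each pair in the family. It achieves exponent $\theta$ on the family if there is a constant $c$ such that, for each pair, almost surely $\limsup_n\err(cl_n)\le c\,(\ropt)^\theta$.
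\end{definition}

\section{Non-regularized MELC risk bounds}

Inequality~\eqref{eq:old} carries a hidden factor, the length of the support. We begin by identifying the quantity that should stand in its place.

\begin{definition}[Effective length]
For an integrable function $f\ge0$ let
$$
m_j(t)=\int_{\{f\le t\}}f^j\quad(j=1,2),\qquad
\ell(f)=\sup_{t>0}\frac{m_1(t)^2}{m_2(t)}\in[0,\infty],
$$
with the convention $0/0=0$.
\end{definition}

Clearly $\ell(cf)=\ell(f)$ for $c>0$. For a density, letting $t\to\infty$ gives $\ell(f)\ge1/A$. The next lemma rests on the bathtub principle~\cite{liebloss}.

\begin{lemma}\label{lem:bath}
Let $f\ge0$ be integrable with $\ell(f)<\infty$, and let $0\le h\le f$. Then $(\int h)^2\le\ell(f)\int hf$.
\end{lemma}
\begin{proof}
Let $r=\int h$. We may assume $0<r<\int f$, replacing $h$ by $(1-\varepsilon)h$ and letting $\varepsilon\to0$ if necessary. Choose $t>0$ and $\theta\in[0,1]$ with $r=(1-\theta)m_1(t-)+\theta m_1(t)$, and put $h^*=f1_{\{f<t\}}+\theta f1_{\{f=t\}}$. Then $\int h^*=r$ and $(h-h^*)(f-t)\ge0$ everywhere. Hence
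$$
\int hf\ge\int h^*f=(1-\theta)m_2(t-)+\theta m_2(t).
$$
The inequality $m_1^2\le\ell(f)m_2$ passes to left limits, so
$$
\ell(f)\int hf\ge(1-\theta)m_1(t-)^2+\theta m_1(t)^2\ge r^2. \qedhere
$$
\end{proof}

Part (c) below uses the concavity of the density-quantile function of a log-concave law, which we take from Bobkov~\cite{bobkov}. The estimate applied to that function is a form of Favard's inequality for concave functions~\cite{favard}. We include both short arguments.

\begin{lemma}\label{lem:length}
The effective length has the following properties.
\begin{enumerate}
\item[(a)] $\ell(f)\le|\{f>0\}|$ for every integrable $f\ge0$.
\item[(b)] $\ell(f_1+\dots+f_k)\le\ell(f_1)+\dots+\ell(f_k)$ for integrable $f_i\ge0$.
\item[(c)] If $f$ is a log-concave density, then $\ell(f)=1/A=e^{\Hq(f)}$.
\item[(d)] If $\mu$ is a probability measure on $[a,b]$, then $\ell(\mu*\varphi_\sigma)\le b-a+2\sqrt\pi\,\sigma$.
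\end{enumerate}
\end{lemma}
\begin{proof}
(a) This is the Schwarz inequality.

(b) Assume the right side is finite. Let $f=\sum_if_i$ and $S=\{f\le t\}$. Lemma~\ref{lem:bath} for $f_i1_S\le f_i$, the Schwarz inequality and $\sum_if_i^2\le f^2$ give
$$
\int_Sf\le\sum_i\Big(\ell(f_i)\int_Sf_i^2\Big)^{1/2}\le\Big(\sum_i\ell(f_i)\Big)^{1/2}\Big(\int_Sf^2\Big)^{1/2}.
$$

(c) Let $F$ be the distribution function of $f$ and let $I=f\circ F^{-1}$ on $(0,1)$. The function $I$ is positive and locally Lipschitz. Its derivative is almost everywhere $(\ln f)'\circ F^{-1}$, which is non-increasing, so $I$ is concave. Therefore $\{I>t\}$ is an interval $(a,1-b)$; if it is empty we take $a=1$, $b=0$. The substitution $u=F(x)$ gives
$$
A=\int_0^1I,\qquad m_1(t)=a+b=:r,\qquad m_2(t)=\int_0^aI+\int_{1-b}^1I .
$$
Suppose $r>0$. Concavity and positivity give $I(ru)\ge rI(u)$ and $I(1-r+ru)\ge rI(u)$ for $u\in(0,1)$. Thus
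$$
m_2(t)=r\int_0^{a/r}I(ru)\,du+r\int_{a/r}^1I(1-r+ru)\,du\ge r^2A .
$$
So $\ell(f)\le1/A$, and the reverse inequality holds for every density.

(d) Write $\varphi=\varphi_\sigma$ and $f=\mu*\varphi$. By (a), (b) and symmetry it suffices to show $\ell(f1_{(b,\infty)})\le\sqrt\pi\sigma$, and we may take $b=0$. We have $f=\varphi w$, where $w(x)=\int e^{(2xy-y^2)/(2\sigma^2)}d\mu(y)$ is non-increasing because $y\le0$. Let $S=\{x>0:f(x)\le t\}$. Both $\varphi$ and $w$ are non-increasing on $S$. Chebyshev's integral inequality for the measure $\varphi\,dx$, followed by the Schwarz inequality, gives
$$
\int_S\varphi^2\int_Sf\le\int_S\varphi\int_S\varphi f\le\int_S\varphi\,\Big(\int_S\varphi^2\int_Sf^2\Big)^{1/2}.
$$
By Lemma~\ref{lem:bath} and by (c) for the half-normal density,
$$
\frac{(\int_Sf)^2}{\int_Sf^2}\le\frac{(\int_S\varphi)^2}{\int_S\varphi^2}\le\ell(\varphi1_{(0,\infty)})=\sqrt\pi\,\sigma. \qedhere
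$$
\end{proof}

\begin{theorem}\label{th:length}
Let $f,g$ be densities with $L=\min\{\ell(f),\ell(g)\}<\infty$. Then $R^2\le LC$, that is,
$$
-\ln R\ \ge\ \tfrac12\Hx(f,g)-\tfrac12\ln L .
$$
Moreover, for every density $f$ the supremum of $R^2/C$ over all densities $g$ with $C>0$ equals $\ell(f)$, whether this is finite or not.
\end{theorem}
\begin{proof}
Say $L=\ell(f)$. Apply Lemma~\ref{lem:bath} to $h=\min\{f,g\}$ and note that $\int hf\le C$.

For the second claim, fix $t$ with $m_1(t)>0$ and take $g=f1_{\{f\le t\}}+(1-m_1(t))1_{[N,N+1]}$. Then $R\ge m_1(t)$, while $C\to m_2(t)$ as $N\to\infty$.
\end{proof}

By Lemma~\ref{lem:length}(a), Theorem~\ref{th:length} contains~\eqref{eq:old}, and only one of the two densities needs to live on a set of unit measure. By (b) and (c) it covers every finite mixture of log-concave densities. For example, if $f$ is a Gaussian mixture with standard deviations $s_1,\dots,s_k$, then $R^2\le2\sqrt\pi(s_1+\dots+s_k)\,C$ for all means, all weights and all $g$. By (d) it applies, with no approximation, to the estimators that MELC uses. For either sign,
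$$
\Big(\int\min\{\kde{v^TX_-},\kde{v^TX_+}\}\Big)^2\le\big(\mathrm{diam}(v^TX_\pm)+2\sqrt\pi\sigma_\pm\big)\,\cip\big(\kde{v^TX_-},\kde{v^TX_+}\big).
$$

We now return to the hypotheses of~\eqref{eq:old} and find the best upper bound that the three entropies can give. If $C=0$ then $R=0$, so we assume $C>0$.

\begin{theorem}\label{th:exact}
Let $f,g$ be square integrable densities vanishing outside a set $\Omega$ of measure $1$.
\begin{enumerate}
\item[(a)] If $0<C<1$, put $K=\frac1{A-C}+\frac1{B-C}$. Then
$$
R\ \le\ \Psi(A,B,C):=\frac{KC+\sqrt{C\,\big(1-K(1-C)\big)}}{1+KC}\ <\ \sqrt C .
$$
There is a pair of densities on $[0,1]$ with the same $A,B,C$ for which $R=\Psi(A,B,C)$.
\item[(b)] If $C\ge1$, there are pairs of densities on $[0,1]$ with the same $A,B,C$ and with $R$ arbitrarily close to $1$.
\end{enumerate}
\end{theorem}
\begin{proof}
The Gram matrix of $f-1$ and $g-1$ in $L^2(\Omega)$ is
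$$
G=\begin{pmatrix}A-1&C-1\\C-1&B-1\end{pmatrix},
$$
so $G$ is positive semidefinite. In particular $A,B\ge1$.

(a) We have $\det G=(A-C)(B-C)-(1-C)(A+B-2C)$, and therefore
\begin{equation}\label{eq:K}
K(1-C)\le1 .
\end{equation}
Consider the convex quadratic $P(r)=r^2/C+K(1-r)^2$. By~\eqref{eq:K}, $P(C)\le1<P(\sqrt C)$. The larger root of $P(r)=1$ is $\Psi=\Psi(A,B,C)$, so $C\le\Psi<\sqrt C$. It thus suffices to prove $P(R)\le1$ when $R\ge C$. In that case put
$$
a=\frac RC,\qquad b=\frac{1-R}{A-C},\qquad c=\frac{1-R}{B-C}.
$$
These numbers are non-negative, and~\eqref{eq:K} gives $b+c=K(1-R)\le1\le a$. The function
$$
\phi=a\min\{f,g\}+b\,(f-g)_++c\,(g-f)_+
$$
has integral $aR+(b+c)(1-R)=P(R)$. We claim that pointwise
\begin{equation}\label{eq:point}
\phi^2\le a^2fg+b^2f(f-g)+c^2g(g-f).
\end{equation}
Where $f\ge g$, the right side minus the left side equals $\big((a-b)^2-c^2\big)g(f-g)$. Where $f<g$, it equals $\big((a-c)^2-b^2\big)f(g-f)$. Both are non-negative since $a\ge b+c$. By the Schwarz inequality on $\Omega$ and~\eqref{eq:point},
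$$
P(R)^2\le\int\phi^2\le a^2C+b^2(A-C)+c^2(B-C)=P(R).
$$
Hence $P(R)\le1$.

For equality, split $[0,1]$ into three intervals of lengths
$$
\frac{\Psi^2}{C},\qquad\frac{(1-\Psi)^2}{A-C},\qquad\frac{(1-\Psi)^2}{B-C},
$$
which add up to $P(\Psi)=1$. Let both densities spread mass $\Psi$ uniformly over the first interval. Let one spread its remaining mass uniformly over the second interval, and the other over the third. This pair has the prescribed $A,B,C$, and $R=\Psi$.

(b) Now $G$ has non-negative entries, so it is the Gram matrix of two vectors $\alpha,\beta\in[0,\infty)^2$. Let $\xi_1$ vanish outside $[0,\frac12)$ and take there the two values $-\varepsilon$ and $2/\varepsilon$, in such proportions that $\int\xi_1=0$. Then $\int\xi_1^2=1$ and $\int|\xi_1|\le\varepsilon$. Let $\xi_2(x)=\xi_1(x-\frac12)$. For small $\varepsilon$, the functions $1+\alpha_1\xi_1+\alpha_2\xi_2$ and $1+\beta_1\xi_1+\beta_2\xi_2$ are densities on $[0,1]$ with the prescribed $A,B,C$. Their $L^1$ distance, which equals $2(1-R)$, tends to $0$ with $\varepsilon$.
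\end{proof}

Thus Theorem~\ref{th:exact} is strictly stronger than~\eqref{eq:old} whenever the classes overlap and~\eqref{eq:old} is not void, and no bound in terms of $\Hx(f,g)$, $\Hq(f)$ and $\Hq(g)$ can improve on it. The gain is unbounded: as $C\to0$ we have $\Psi(2,2,C)\sim(1+2^{-1/2})\,C$, in place of $\sqrt C$. The proofs of Lemma~\ref{lem:bath}, Lemma~\ref{lem:length}(a) and both theorems work in $\R^k$ with boxes in place of intervals, so they improve the bound of~\cite{melm} in the same way.

\section{Regularized MELC consistency}

We turn to the full objective, which is scale invariant. Here some assumption on the shape of the densities cannot be avoided.

\begin{observation}\label{ob:shape}
There are densities on $[0,1]$ with $\dcs$ arbitrarily large and $R$ arbitrarily close to $1$.
\end{observation}
\begin{proof}
Take $\alpha=(M,0)$ and $\beta=(0,M)$ in the last construction. Then $\dcs=2\ln(1+M^2)$, and $R\to1$ as $\varepsilon\to0$.
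\end{proof}

We work with log-concave densities and their finite mixtures, and use two known facts. First, projections of a log-concave density are log-concave~\cite{prekopa}. Second, a log-concave density on $\R$ with standard deviation $s$ satisfies~\cite{bobkovchistyakov}
\begin{equation}\label{eq:max}
\frac1{\sqrt{12}\,s}\le\|f\|_\infty\le\frac1s .
\end{equation}
The last assertion of the following lemma is also well known.

\begin{lemma}\label{lem:upper}
Let $f$ be a log-concave density, $0\le h\le f$ and $r=\int h$. Then $\int hf\le(2r-r^2)A$. In particular $\|f\|_\infty\le2A$.
\end{lemma}
\begin{proof}
Lemmas~\ref{lem:bath} and~\ref{lem:length}(c), applied to $f-h$, give $A-\int hf\ge(1-r)^2A$. For $h=f1_E$ with $E=\{f>2A\}$ we obtain $\int_Ef^2\le2A\int_Ef$, so $E$ is a null set.
\end{proof}

\begin{theorem}\label{th:dcs}
For all log-concave densities $f,g$ on $\R$,
$$
\tfrac14\dcs(f,g)+\tfrac14|\Hq(f)-\Hq(g)|\ \le\ -\ln R\ \le\ \dcs(f,g)+\ln2 .
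$$
In particular $R^4\le\rho^2\le2R$. Neither coefficient of $\dcs$ can be improved, even at the cost of an additive constant, and $\ln2$ cannot be decreased.
\end{theorem}
\begin{proof}
Theorem~\ref{th:length} and Lemma~\ref{lem:length}(c) give $R^2\le C/\max\{A,B\}$. This is the left inequality.

The right inequality says $\rho^2\le2R$. Since $\rho\le1$ we may assume $R\le\frac12$, and by symmetry that $\lambda=\sqrt{B/A}\le1$. Put
$$
E=\{f\ge g\},\quad a=\int_Eg,\quad b=\int_{E^c}f,\quad p=2a-a^2,\quad q=2b-b^2,
$$
so that $R=a+b$. Lemma~\ref{lem:upper}, applied in turn to $g1_E\le f$, to $g1_E\le g$ and to $f1_{E^c}\le g$, yields
$$
\int_Efg\le pA,\qquad\int_Eg^2\le pB,\qquad\int_{E^c}fg\le qB .
$$
The second estimate and the Schwarz inequality give $\int_Efg\le\sqrt{pAB}$. Therefore
$$
\rho\le\min\{p/\lambda,\sqrt p\}+q\lambda .
$$
If $p=0$, this is at most $q$. If $\lambda\le\sqrt p$, it is at most $\sqrt p\,(1+q)$. Otherwise $\lambda\in[\sqrt p,1]$, and the convex function $p/\lambda+q\lambda$ is largest at an endpoint of that interval. In all cases
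$$
\rho\le\max\{p+q,\ \sqrt p\,(1+q)\}.
$$
The first term satisfies $p+q\le2R\le\sqrt{2R}$. For the second, note that
$$(1+q)^2=1+4b+2b^2-4b^3+b^4\le1+4b+2b^2,$$
and that $2b\ge4b(a+b)$ because $R\le\frac12$. Hence
\begin{align*}
2R-p(1+q)^2&\ge2b-8ab+a^2+4ab(a-b)\\
&\ge(2b-a)^2+4ab(a-b).
\end{align*}
This is clearly non-negative if $a\ge b$. If $a<b$, it is non-negative because $(2b-a)^2\ge b^2\ge b^3\ge4ab(b-a)$. So $\rho^2\le2R$.

It remains to prove optimality. For $\mathcal N(0,1)$ and $\mathcal N(\delta,1)$ we have $\dcs=\delta^2/2$ and $R=2\Phi(-\delta/2)$, where $\Phi$ is the normal distribution function. Thus $-\ln R\sim\delta^2/8=\frac14\dcs$ as $\delta\to\infty$. For $f=1_{[0,1]}$ and $g(x)=\varepsilon e^{-\varepsilon x}1_{\{x\ge0\}}$ with $\varepsilon\le1$ we have $A=1$, $B=\varepsilon/2$ and $R=C=1-e^{-\varepsilon}$. As $\varepsilon\to0$, we get $\dcs\to\infty$ and $-\ln R-\dcs\to\ln2$.
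\end{proof}

The right inequality has the form of the Bretagnolle--Huber inequality~\cite{bh}, with $\dcs$ in place of the Kullback-Leibler divergence. Multithreshold models are of most use for multimodal classes, and there the comparison survives with different additive constants.

\begin{proposition}\label{pr:mix}
Let each of $f,g$ be a mixture of at most $k$ log-concave densities. Suppose that within each mixture the standard deviations of the components differ by a factor of at most $\gamma$. Then, with $\kappa=7k\gamma$,
$$
R^4\le\kappa^2\rho^2\qquad\text{and}\qquad\rho^2\le\kappa^2R .
$$
\end{proposition}
\begin{proof}
Let $f_i$ be the components of $f$ and $s_i$ their standard deviations. By Lemma~\ref{lem:length}(b),(c), Lemma~\ref{lem:upper} and~\eqref{eq:max},
$$
\ell(f)\le\sum_i\frac2{\|f_i\|_\infty}\le2\sqrt{12}\,k\max_is_i,\qquad\|f\|_\infty\le\frac1{\min_is_i}.
$$
So $\ell(f)\|f\|_\infty\le\kappa$. Since $1/\ell(f)\le A\le\|f\|_\infty$, we get $\ell(f)\le\kappa/A$ and $\|f\|_\infty\le\kappa A$. The same holds for $g$ and $B$. Theorem~\ref{th:length} now gives $R^4\le\ell(f)\ell(g)C^2\le\kappa^2\rho^2$.

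Next, $fg=\min\{f,g\}\max\{f,g\}$ implies
\begin{equation}\label{eq:CR}
C\le R\max\{\|f\|_\infty,\|g\|_\infty\},
\end{equation}
and clearly $C\le\min\{\|f\|_\infty,\|g\|_\infty\}$. Multiplying these gives $C^2\le\kappa^2ABR$.
\end{proof}

To pass from densities to samples we need convergence that is uniform in $v$, because $v_n$ depends on the data. The argument uses standard tools from~\cite{dgl}.

\begin{lemma}\label{lem:unif}
Let $f_-,f_+$ be finite mixtures of log-concave densities on $\R^d$. Almost surely, as $n\to\infty$, the following hold.
\begin{enumerate}
\item[(a)] The quantities $A,B,C$ of the pair $\kde{v^TX_-},\kde{v^TX_+}$ converge to those of the pair $v^Tf_-,v^Tf_+$, uniformly over unit vectors $v$. The limits of $A$ and $B$ are bounded away from $0$ and $\infty$, uniformly in $v$.
\item[(b)] $\err(cl_n)-\risk(v_n)\to0$, however the unit vectors $v_n$ are chosen.
\end{enumerate}
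\end{lemma}
\begin{proof}
Fix one class. Write $N$ for its sample size, $f_v$ for its projected density, $\hat f_v$ for the estimator and $\sigma$ for the bandwidth. Each component has a finite non-singular covariance matrix. By~\eqref{eq:max}, the projections of all components are bounded by a constant $M$ independent of $v$. They are unimodal, so $f_v\le M$ has total variation at most $2M$. Consequently $\|f_v*\varphi_\sigma-f_v\|_1\le2M\sigma$ and
$$
\|f_v*\varphi_\sigma-f_v\|_2^2\le2M^2\sigma .
$$
Let $\Delta_N$ be the largest absolute difference between the empirical and the true probability of a half-space. The Vapnik--Chervonenkis inequality~\cite{dgl} gives $\mathbb P(\Delta_N>\varepsilon)\le8(N+1)^{d+1}e^{-N\varepsilon^2/32}$. By the Borel--Cantelli lemma, $\Delta_N=O(\sqrt{\ln N/N})$ almost surely. Integration by parts shows, for all $v$ and $\sigma$ at once, that
$$\|\hat f_v-f_v*\varphi_\sigma\|_\infty\le\Delta_N\|\varphi_\sigma'\|_1\le\Delta_N/\sigma.$$
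The $L^1$ norm of this difference is at most $2$, so its squared $L^2$ norm is at most $2\Delta_N/\sigma$. The sample covariance matrix converges almost surely to a non-singular matrix, so $\sigma N^{1/5}$ eventually lies between two positive constants independent of $v$. Hence $\sup_v\|\hat f_v-f_v\|_2\to0$.

Let $\eta(T)$ be the mass of the class outside the ball of radius $T$ centered at the origin. The Schwarz inequality on $[-T,T]$ gives $1-\eta(T)\le\sqrt{2T}\|f_v\|_2$, and also $\|f_v\|_2^2\le M$. This proves (a). In the same way
$$
\|\hat f_v-f_v\|_1=2\int(f_v-\hat f_v)_+\le2\sqrt{2T}\,\|\hat f_v-f_v\|_2+2\eta(T),
$$
so $\sup_v\|\hat f_v-f_v\|_1\to0$.

Finally let $u=v_n^Tf_+-v_n^Tf_-$ and $\hat u=\kde{v_n^TX_+}-\kde{v_n^TX_-}$. The difference in (b) is the integral of $|u|$ over the set where exactly one of $u,\hat u$ is negative. On that set $|u|\le|u-\hat u|$, and $\|u-\hat u\|_1\to0$.
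\end{proof}

\begin{theorem}\label{th:cons}
In every dimension $d$, the classifier trained by MELC satisfies the following almost surely.
\begin{enumerate}
\item[(a)] If $f_-$ and $f_+$ are log-concave, then
$$\limsup_n\err(cl_n)\le(2\ropt)^{1/4}.$$
\item[(b)] Let each class be a mixture of at most $k$ log-concave densities, and let the covariance matrices of any two components of the same class satisfy $\Sigma_i\preceq\gamma^2\Sigma_j$. Then
$$\limsup_n\err(cl_n)\le7k\gamma\,(\ropt)^{1/4}.$$
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\rho(v)$ be the value of $\rho$ for the pair $v^Tf_-,v^Tf_+$. The vector $v_n$ minimizes its empirical version. By Lemma~\ref{lem:unif}(a), $\rho(v_n)\le\rho(w)+o(1)$ for every unit vector $w$. In case (a), Theorem~\ref{th:dcs} gives
$$
\risk(v_n)^4\le\rho(v_n)^2\le\rho(w)^2+o(1)\le2\risk(w)+o(1).
$$
In case (b), every projection satisfies the assumptions of Proposition~\ref{pr:mix}, and the same chain gives $\risk(v_n)^4\le\kappa^4\risk(w)+o(1)$. Apply Lemma~\ref{lem:unif}(b) and take the infimum over $w$.
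\end{proof}

Part (b) applies to every pair of non-degenerate finite Gaussian mixtures, with a constant that does not depend on the means, the weights or the dimension. The extra term on the left in Theorem~\ref{th:dcs} also suggests a different regularizer. It costs nothing more to evaluate and doubles the exponent.

\begin{observation}\label{ob:mod}
Let $f_\pm$ be log-concave. If $v_n$ maximizes the empirical value of $\dcs(f,g)+|\Hq(f)-\Hq(g)|$, then almost surely $\limsup_n\err(cl_n)\le(2\ropt)^{1/2}$.
\end{observation}
\begin{proof}
This objective equals $-2\ln\tilde\rho$, where $\tilde\rho=C/\max\{A,B\}$. Theorem~\ref{th:dcs} gives $R^2\le\tilde\rho$, while~\eqref{eq:CR} and Lemma~\ref{lem:upper} give $\tilde\rho\le2R$. Repeat the proof of Theorem~\ref{th:cons} with $\tilde\rho$ in place of $\rho^2$.
\end{proof}

\section{Examples}

All examples in this section are evaluated in closed form. Table~\ref{tab:comp} compares the bounds on four pairs of densities on the unit interval. Both new bounds are smaller than~\eqref{eq:old} in each case. Neither dominates the other, since they use different information about the densities.

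\begin{table}[htb]
\centering
\begin{tabular}{lrrrr}
\toprule
densities on $[0,1]$ & $R$ & bound \eqref{eq:old} & Thm~\ref{th:length} & Thm~\ref{th:exact}\\
\midrule
$2x$ and $2(1-x)$ & 0.500 & 0.816 & 0.707 & 0.667\\
$3x^2$ and $3(1-x)^2$ & 0.250 & 0.548 & 0.408 & 0.387\\
uniform on $[0,0.55]$ and $[0.45,1]$ & 0.182 & 0.575 & 0.426 & 0.434\\
extremal, $A=B=2$, $C=0.01$ & 0.017 & 0.100 & 0.071 & 0.017\\
\bottomrule
\end{tabular}
\caption{The risk $R$ and its upper bounds, rounded to three decimals. The last pair is the one constructed in the proof of Theorem~\ref{th:exact}(a).}
\label{tab:comp}
\end{table}

The remaining two examples consist of one Gaussian per class in the plane. In both, $s>1$, $\delta=\sqrt{2\ln s}$ and $\Sigma=\mathrm{diag}(1,s^2)$, and $e_1,e_2$ is the standard basis. For a unit vector $v$ we put $\tau=v^T\Sigma v\in[1,s^2]$, so that $(v^Te_1)^2=(s^2-\tau)/(s^2-1)$.

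\begin{observation}\label{ob:sharp}
MELC is not consistent on pairs of Gaussians in $\R^2$, and achieves no exponent $\theta>\frac14$ on them.
\end{observation}
\begin{proof}
Let $f_-=\mathcal N(0,I)$ and $f_+=\mathcal N(\delta e_1,\Sigma)$. With $u=1/(1+\tau)$, the divergence of the projections is
$$
\ln\frac{1+\tau}{2\sqrt\tau}+\frac{\delta^2(v^Te_1)^2}{1+\tau}
=-\tfrac12\ln\big(4u(1-u)\big)+\delta^2\,\frac{(s^2+1)u-1}{s^2-1}.
$$
This is convex in $u$. At the endpoint $v=\pm e_1$ it equals $\ln s$, and at the endpoint $v=\pm e_2$ it equals $\ln\frac{1+s^2}{2s}<\ln s$. So $\pm e_1$ are the only maximizers. By Lemma~\ref{lem:unif}(a), $v_n$ approaches the set $\{\pm e_1\}$ almost surely. As $\risk$ is continuous in $v$, Lemma~\ref{lem:unif}(b) gives
$$
\err(cl_n)\to\risk(e_1)=2\Phi(-\delta/2),
$$
and this limit is $s^{-1/4+o(1)}$ as $s\to\infty$.

On the other hand, consider the two-threshold rule that outputs $+1$ when $|e_2^Tx|>\delta$. With $Z$ standard normal, it shows that
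$$
\ropt\le\mathbb P(|Z|>\delta)+\mathbb P(s|Z|\le\delta)\le\frac{1+\delta}s=s^{-1+o(1)} .
$$
Hence $\lim_n\err(cl_n)/(\ropt)^\theta\to\infty$ as $s\to\infty$, for every $\theta>\frac14$. The case $\theta=1$ gives inconsistency.
\end{proof}

\begin{observation}\label{ob:nonreg}
Non-regularized MELC achieves no exponent $\theta>0$ on pairs of Gaussians in $\R^2$. Its error can tend to chance level while $\ropt$ is arbitrarily small.
\end{observation}
\begin{proof}
Let $f_-=\mathcal N(0,\Sigma)$ and $f_+=\mathcal N(\delta e_1,\Sigma)$. With $u=1/\tau$, the cross entropy of the projections is
$$
\tfrac12\ln(4\pi\tau)+\frac{\delta^2(v^Te_1)^2}{4\tau}
=\tfrac12\ln(4\pi)-\tfrac12\ln u+\frac{\delta^2}4\cdot\frac{s^2u-1}{s^2-1},
$$
which is convex in $u$. It exceeds $\frac12\ln(4\pi)$ by $\frac12\ln s$ at $\pm e_1$ and by $\ln s$ at $\pm e_2$. So $\pm e_2$ are the only maximizers, and as before $\err(cl_n)\to\risk(e_2)=1$ almost surely. However, $\ropt\le\risk(e_1)=2\Phi(-\delta/2)$, which tends to $0$ as $s\to\infty$.
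\end{proof}

\section{Conclusions}

We have sharpened the cross entropy bound of~\cite{source} in two ways, each of them optimal. The length of the support can be replaced by the effective length of either class, and on the unit interval the bound $\sqrt C$ can be replaced by the exact maximum $\Psi(A,B,C)$.

For log-concave classes the Cauchy-Schwarz Divergence controls the risk from both sides. On such classes MELC is not consistent, but its limiting error is at most $(2\ropt)^{1/4}$. The exponent is optimal; we make no such claim for the constants in Theorem~\ref{th:cons}. The entropy terms are essential to this guarantee even with unlimited data. Without them no positive exponent is achieved, and replacing their sum by twice their minimum raises the exponent to $\frac12$.

\end{document}
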